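# An optimality property of the cone $\mathcal H$ in copositivity testing

Claude

*Autonomous unpublished manuscript*

**Abstract** Sponsel, Bundfuss and Dür test copositivity with the cone $\mathcal H$ of matrices that become positive semidefinite when their positive off-diagonal entries are deleted. We ask how much stronger a test can be if it is invariant under diagonal scaling and is built from small cones. Suppose that a subcone of the copositive cone has a lift over finitely many proper cones, each of smaller dimension or smaller barrier parameter than the semidefinite cone of order $k+1$. We prove that if it contains all positive diagonal scalings of $A$, then multiplying the diagonal of $A$ by $k-1$ gives a matrix in $\mathcal H$. The cones need not be semialgebraic. The factor and both thresholds are sharp. In particular, $\mathcal H$ is the largest scaling-invariant subcone with a lift over cones of dimension at most five.

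**Keywords** Copositive matrices · Diagonal scaling · Conic lifts · Maximum clique problem

**Mathematics Subject Classification** 15B48 · 90C22 · 90C25 · 37H15

## 1 Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, $n\ge2$, and let
$$\mathcal C=\{A\in\mathcal S: x^TAx\ge0\text{ for all }x\ge0\}$$
be the copositive cone. It contains the cone $\mathcal N$ of nonnegative matrices and the cone $\mathcal S^+$ of positive semidefinite matrices.

Extending [6], Sponsel, Bundfuss and Dür [18] certify $A\in\mathcal C$ by partitioning the standard simplex $\Delta^S$. For the vertex matrix $V$ of each piece they check whether $V^TAV\in\mathcal M$, where $\mathcal M\subseteq\mathcal C$ is a fixed test cone. They found $\mathcal N$ weak and $\mathcal S^++\mathcal N$ expensive, and proposed
$$\mathcal H=\{A\in\mathcal S:S(A)\in\mathcal S^+\},$$
where $S(A)$ arises from $A$ by setting the positive off-diagonal entries to zero. Other test cones and partition schemes appear in [1, 11, 19].

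Each of $\mathcal N$, $\mathcal H$ and $\mathcal S^++\mathcal N$ is *scaling-invariant*: with $A$ it contains every *scaling* $DAD$, where $D$ is diagonal with positive diagonal. This property says that the test depends only on the rays through the vertices of a piece, and not on their normalization. The definition of $\mathcal H$ looks like one convenient choice among many, so we ask:

*How much can a scaling-invariant test gain over $\mathcal H$ if it may use any number of auxiliary variables and of small conic constraints, of any shape?*

We determine the best possible gain, measured by a factor on the diagonal, in terms of the dimension or the barrier parameter of the constraints. For both measures, semidefinite constraints are extremal.

The closest earlier work is of three kinds. Dickinson, Dür, Gijben and Hildebrand [8] showed that a fixed level of Parrilo's hierarchy contains all scalings of $A$ only if $A\in\mathcal S^++\mathcal N$. That result concerns one family of cones, whereas ours concerns all lifts with small factors. Fawzi [9], Averkov [2] and Saunderson [17] rule out lifts with small factors. For example, a closed convex cone between $\mathcal S^+$ and $\mathcal C$ needs semidefinite blocks of order at least $n$ [2]. Their arguments use zeros of slack matrices, so they do not apply to the scalings of a strictly copositive matrix. Finally, Bodirsky, Kummer and Thom [3] proved that $\mathcal C$ has no semidefinite lift for $n\ge5$. We take from them the idea that extreme scalings turn a lift into an expression with fractional exponents. They work with semidefinite constraints over real closed fields. To handle arbitrary cones, we obtain the exponents as Lyapunov exponents instead.

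The main theorem is stated in Sect. 2 and proved in Sect. 3. Section 4 shows that it is sharp, and Sect. 5 applies it to the maximum clique problem.

## 2 Test cones and diagonal scaling

### 2.1 Setting and notation

A cone in a finite-dimensional space is *proper* if it is closed, convex, pointed and full-dimensional. We say that $\mathcal M$ has a *lift over* proper cones $K_1,\dots,K_m$ if
$$\mathcal M=\pi(K\cap L),\qquad K=K_1\times\dots\times K_m,$$
for a linear subspace $L$ and a linear map $\pi$. A *barrier* always means a logarithmically homogeneous self-concordant barrier. Every proper cone has one [15]. The semidefinite cone $\mathcal S^+_k$ of order $k$ has dimension $k(k+1)/2$ and optimal barrier parameter $k$.

**Definition 2.1** Let $k\ge1$ be an integer. A proper cone is *$k$-small* if its dimension is less than $(k+1)(k+2)/2$, or if it has a barrier with parameter less than $k+1$.

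All second-order cones and all proper cones of dimension at most five are $2$-small. The cone $\mathcal S_k^+$ is $k$-small. So is every proper hyperbolicity cone of a polynomial of degree $k$, in any dimension [12].

We write $A[\theta]$ for the matrix obtained from $A$ by multiplying its diagonal by $\theta$. The unit vectors are $e_1,\dots,e_n$, and $e$ is their sum.

### 2.2 The main result

**Theorem 2.2** *Let $\mathcal M\subseteq\mathcal C$ have a lift over finitely many $k$-small cones. If $\mathcal M$ contains every scaling of $A$, then $A[k-1]\in\mathcal H$.*

**Corollary 2.3** *Among the scaling-invariant subcones of $\mathcal C$ with a lift over $2$-small cones, $\mathcal H$ is the largest. The same holds for lifts over cones of dimension at most five.*

*Proof* By Theorem 2.2, each such cone lies in $\mathcal H$. Since $S(DAD)=DS(A)D$, the cone $\mathcal H$ is scaling-invariant.

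A semidefinite matrix with nonpositive off-diagonal entries is a sum of semidefinite matrices supported on $2\times2$ principal submatrices [4]. Conversely, $\mathcal H$ contains these summands and $\mathcal N$, and it is a convex cone [18, Theorem 4.2]. Hence $\mathcal H$ has a lift over copies of $\mathcal S_2^+$ and $\mathbb R_+$. □

This description also identifies $\mathcal H$ with the dual of the cone of nonnegative scaled diagonally dominant matrices studied in [11].

## 3 Decomposing the quadratic form

To prove Theorem 2.2, we split $x^TAx$ into one summand for each factor of the lift.

**Proposition 3.1** *Let $\mathcal M\subseteq\mathcal C$ have a lift over $K_1,\dots,K_m$, where $K_l$ has dimension $r_l$ and a barrier with parameter $\nu_l$. Suppose that $\mathcal M$ contains every scaling of $A$. Then there are finite sets $\Lambda_l\subset2\Delta^S$, real numbers $\gamma_{l,\alpha}$ and positive integers $\mu_{l,\alpha}$ such that*
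$$x^TAx=\sum_{l=1}^m\sum_{\alpha\in\Lambda_l}\gamma_{l,\alpha}x^\alpha\tag{1}$$
*coefficientwise, and for every $l$:*

1. *$\sum_{\alpha\in\Lambda_l}\mu_{l,\alpha}\le r_l$;*
2. *$\sum_{\operatorname{supp}\alpha\subseteq J}\gamma_{l,\alpha}\ge0$ for all $J\subseteq\{1,\dots,n\}$;*
3. *$\gamma_{l,\alpha}\ge0$ whenever $\alpha$ is a vertex of $\operatorname{conv}\Lambda_l$ with $\mu_{l,\alpha}=1$;*
4. *$\operatorname{conv}\Lambda_l$ has at most $\nu_l$ vertices.*

We keep the hypotheses of the proposition throughout Sects. 3.1 and 3.2.

### 3.1 A compact space of factorizations

Write $x^TAx=\sum_\alpha f_\alpha x^\alpha$, and put $F(b)=\sum_\alpha f_\alpha2^{\alpha\cdot b}$ for $b\in\mathbb Z^n$. Let $\Omega$ be the set of tuples $\kappa=(\kappa_1,\dots,\kappa_m)$ of functions $\mathbb Z^n\times\mathbb Z^n\to\mathbb R_+$ with the following properties.

(a) $\sum_l\kappa_l(a,b)=F(b-a)$ for all $a,b$.

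(b) The *rows* $\kappa_l(a,\cdot)$ span a space $U_l(\kappa)$ of dimension at most $r_l$.

(c) If $w_1,\dots,w_N$ are nonnegative combinations of rows of $\kappa_l$, and $w=\sum_iw_i$ is positive at $b_1,\dots,b_N$, then $\sum_i w_i(b_i)/w(b_i)\le\nu_l$.

The next lemma combines the factorization argument of [10] with the standard argument for lower bounds on barrier parameters [15]. For semidefinite cones, (c) is a known bound on the semidefinite rank [14].

**Lemma 3.2** *The set $\Omega$ is nonempty and compact under pointwise convergence.*

*Proof* All three conditions are closed, and (a) bounds every entry. This gives compactness.

Let $\varphi$ be the barrier of $K_l$, let $y\in\operatorname{int}K_l$, and let $\|\cdot\|_y$ be the local norm. We use three facts from [15, Chap. 2]:

- the closed unit ball of $\|\cdot\|_y$ around $y$ lies in $K_l$;
- $\|p\|_y\le-\varphi'(y)[p]$ for $p\in K_l$;
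- $-\varphi'(y)[y]=\nu_l$.

The first two give $\langle p,z\rangle\le-\varphi'(y)[p]\,\langle y,z\rangle$ for $p\in K_l$ and $z\in K_l^*$. Given $p_i\in K_l$ and $z_i\in K_l^*$, apply this with $y=\sum_ip_i+\varepsilon y_0$, where $y_0\in\operatorname{int}K_l$. Summing and letting $\varepsilon\downarrow0$ yields
$$\sum_i\frac{\langle p_i,z_i\rangle}{\langle p_1+\dots+p_N,z_i\rangle}\le\nu_l\tag{2}$$
whenever the denominators are positive.

For $a\in\mathbb Z^n$, choose $y(a)\in K\cap L$ with $\pi(y(a))=D_aAD_a$, where $D_a=\operatorname{Diag}(2^{-a_1},\dots,2^{-a_n})$. For $x=(2^{b_1},\dots,2^{b_n})^T$, the functional $y\mapsto x^T\pi(y)x$ lies in $(K\cap L)^*=\operatorname{cl}(K^*+L^\perp)$. Hence there are $z^j(b)\in K^*$ with $\langle y(a),z^j(b)\rangle\to F(b-a)$ for all $a$ as $j\to\infty$.

The nonnegative functions $(a,b)\mapsto\langle y_l(a),z_l^j(b)\rangle$ satisfy (b), and they satisfy (c) by (2). Each entry is bounded in $j$, so a subsequence converges pointwise to an element of $\Omega$. □

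### 3.2 Exponents

The group $\mathbb Z^n$ acts continuously on the compact metrizable space $\Omega$ by
$$(T^c\kappa)(a,b)=\kappa(a+c,b+c).$$
Since the group is abelian, there is an ergodic invariant Borel probability measure, which we fix.

For $w:\mathbb Z^n\to\mathbb R$ define
$$\|w\|=\sup_b|w(b)|\,4^{-\max_ib_i},\qquad(\tau^cw)(b)=w(b+c).$$
All rows have finite norm by (a), and
$$\|\tau^cw\|\le4^{\max_ic_i}\|w\|.\tag{3}$$

Let $X$ be one of $U_1,\dots,U_m$ or $W=U_1+\dots+U_m$. Then $\tau^cX(\kappa)=X(T^c\kappa)$, so $\dim X(\kappa)$ is almost everywhere constant. Taking the first independent rows in a fixed enumeration gives a Borel choice of basis. The norm is Borel in these coordinates, being a countable supremum. It differs from the Euclidean norm of its John ellipsoid by a factor of at most $\sqrt{\dim X}$. By (3), the maps $\tau^c$ therefore form a measurable linear cocycle that is bounded for each $c$.

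For such a cocycle, the multiplicative ergodic theorem for $\mathbb Z^n$-actions [5] states the following. Almost everywhere there is a measurable splitting $X(\kappa)=\bigoplus_\alpha X_\alpha(\kappa)$, indexed by finitely many $\alpha\in\mathbb R^n$. The indices and dimensions do not depend on $\kappa$, and $\tau^cX_\alpha(\kappa)=X_\alpha(T^c\kappa)$. Moreover, for every $c\in\mathbb Z^n$,
$$\|\tau^{tc}w\|=2^{t\,\alpha\cdot c+o(t)}\|w\|\qquad(w\in X_\alpha(\kappa),\ t\to\infty).\tag{4}$$
The error term is uniform in $w$, by the classical theorem of Oseledets for the single map $T^c$ [13, Supplement].

*Proof (of Proposition 3.1)* Let $\Lambda_l$ be the index set for $U_l$, and let $\mu_{l,\alpha}=\dim U_{l,\alpha}$. Assertion 1 follows from (b). Comparing (3) and (4) for $c=-e_i$ and $c=\pm e$ shows that $\Lambda_l\subset2\Delta^S$.

*Choice of $\kappa$.* We need two further properties that hold almost everywhere.

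First, for $J\ne\emptyset$ put $c_J=-\sum_{i\notin J}e_i$ and $U_l^J=\bigoplus_{\operatorname{supp}\alpha\subseteq J}U_{l,\alpha}$. The exponents in this sum satisfy $\alpha\cdot c_J=0$, and all others satisfy $\alpha\cdot c_J<0$. By (3), $\tau^{c_J}$ maps the unit ball of $U_l^J(\kappa)$ into that of $U_l^J(T^{c_J}\kappa)$. Let $\vartheta(\kappa)\le1$ be the fraction of the volume that the image fills. Then $\log\vartheta$ is bounded, and its averages along $T^{c_J}$ tend to zero by (4). So its integral vanishes, and $\vartheta=1$ almost everywhere. Thus, for almost every $\kappa$,
$$\tau^{tc_J}\text{ is isometric on }U_l^J(\kappa)\text{ for all integers }t\ge0.\tag{5}$$

Second, choose measurable bases of the spaces $U_l(\kappa)$ adapted to the splittings. Let $\Psi(\kappa)$ record the values of all basis functions, the coordinates of all rows, and the norms expressed in these bases. This is a measurable map into a separable metric space. By Poincaré recurrence, almost every $\kappa$ admits, for each $c$, *return times* $t_j\to\infty$ with $\Psi(T^{t_jc}\kappa)\to\Psi(\kappa)$.

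Fix a $\kappa$ with all these properties and omit it from the notation for the spaces. Let $P_{l,\alpha}$ be the projection of $U_l$ onto $U_{l,\alpha}$ along the splitting, and set
$$\gamma_{l,\alpha}=\bigl(P_{l,\alpha}\kappa_l(0,\cdot)\bigr)(0).$$

*Identity (1).* If a vector of $W$ has growth rate $\alpha\cdot c$ in every direction $c$, then it lies in $W_\alpha$. Indeed, if it had a component with index $\beta\ne\alpha$, then (4) would give a larger rate for a generic $c$ with $\beta\cdot c>\alpha\cdot c$. Hence $U_{l,\alpha}\subseteq W_\alpha$.

By (a), $W$ contains all translates of $F$. It therefore contains each function $b\mapsto f_\alpha2^{\alpha\cdot b}$, and this function lies in $W_\alpha$. Taking components in $\sum_l\kappa_l(0,\cdot)=F$ and evaluating at $0$ gives (1).

*Positive maps.* Fix $l$. Call an endomorphism of $U_l$ *positive* if it maps nonnegative functions to nonnegative functions. For a direction $c$ with return times $t_j$, let $G_j$ be the block diagonal matrix of
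$$\tau^{t_jc}:U_l(\kappa)\to U_l(T^{t_jc}\kappa)$$
in the chosen bases. Suppose that $s_jG_j\to\Phi$ along a subsequence, with $s_j>0$, and regard $\Phi$ as an endomorphism of $U_l$. The basis functions converge pointwise, so $s_j\tau^{t_jc}w\to\Phi w$ pointwise for each $w\in U_l$. Hence $\Phi$ is positive.

*Assertion 2.* Take $c=c_J$ and $s_j=1$. By (4), (5) and convergence of the norms, $G_j$ has a limit point $\Phi$ that is an isometry of $U_l^J$ and vanishes on the other blocks. The isometry group is compact, so the powers of $\Phi$ accumulate at $\sum_{\operatorname{supp}\alpha\subseteq J}P_{l,\alpha}$. This projection is therefore positive. Apply it to $\kappa_l(0,\cdot)$ and evaluate at $0$.

*Assertion 3.* Choose $c\in\mathbb Z^n$ exposing $\alpha$, that is, with $\alpha\cdot c>\beta\cdot c$ for all other $\beta\in\Lambda_l$. Divide $G_j$ by the absolute value of its $1\times1$ block with index $\alpha$. By (4), a subsequence tends to $\Phi=\pm P_{l,\alpha}$. So $P_{l,\alpha}=\Phi^2$ is positive, and $\gamma_{l,\alpha}\ge0$.

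*Assertion 4.* Let $Y\subseteq U_l$ be the closed convex cone generated by the rows of $\kappa_l$. By continuity, (c) holds for $w_i\in Y$.

Let $\alpha$ be a vertex exposed by $c$, and choose $a$ with $P_{l,\alpha}\kappa_l(a,\cdot)\neq0$. Take return times $t_j$ for $-c$, and put $u_j=\kappa_l(a-t_jc,\cdot)\in Y$. Then
$$\tau^{-t_jc}u_j=(T^{-t_jc}\kappa)_l(a,\cdot),$$
and the norms of the components of this function converge to those of $\kappa_l(a,\cdot)$. The uniform estimate (4) gives
$$\|P_{l,\beta}u_j\|\le2^{t_j\beta\cdot c+o(t_j)}\qquad(\beta\in\Lambda_l),$$
with equality for $\beta=\alpha$. Hence $u_j/\|u_j\|$ accumulates at a nonzero element of $Y\cap U_{l,\alpha}$.

Let $w_1,\dots,w_N$ be such elements for the $N$ vertices, with exposing directions $c_1,\dots,c_N$, and let $\varepsilon>0$. For large $t$, (4) gives
$$\Bigl\|\tau^{tc_i}\sum_{j\ne i}w_j\Bigr\|<\varepsilon\|\tau^{tc_i}w_i\|.$$
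The functions are nonnegative, so $\sum_{j\ne i}w_j(b_i)<\varepsilon w_i(b_i)$ at some point $b_i$. Now (c) yields $N/(1+\varepsilon)\le\nu_l$, and we let $\varepsilon\downarrow0$. □

### 3.3 Bounding the negative coefficients

Fix one summand in (1) and drop the index $l$. For $R\subseteq\{1,\dots,n\}$ put $\gamma_R=\sum_{\operatorname{supp}\alpha=R}\gamma_\alpha$, and write $\gamma_i$ and $\gamma_{ij}$ for singletons and pairs. Let $\Gamma$ be the graph on $\{1,\dots,n\}$ whose edges are the pairs with $\gamma_{ij}<0$.

**Lemma 3.3** *If $\nu<k+1$ or $r<(k+1)(k+2)/2$, then*
$$\sum_{ij\in\Gamma}|\gamma_{ij}|\le(k-1)\sum_i\gamma_i.\tag{6}$$

*Proof* Assertion 2 of Proposition 3.1 gives
$$\gamma_i\ge0,\qquad|\gamma_{ij}|\le\gamma_i+\gamma_j\quad(ij\in\Gamma).\tag{7}$$

*Case 1: $\nu<k+1$.* Suppose that $\gamma_i>0$, so that $2e_i$ is a vertex of $\operatorname{conv}\Lambda$. For each neighbor $j$ of $i$, the face $\operatorname{conv}\Lambda\cap[2e_i,2e_j]$ has a second endpoint. These endpoints are distinct vertices of $\operatorname{conv}\Lambda$. By assertion 4, node $i$ has degree at most $k-1$. Summing (7) over the edges gives (6).

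*Case 2: $r<(k+1)(k+2)/2$.* Call $R$ an *obstacle* if $|R|\ge2$ and $\gamma_R>0$. Let $s$ be the number of obstacles, and let $\Gamma$ have $p$ edges and $N$ non-isolated nodes. We claim that
$$N+p+s\le r.\tag{8}$$

Count each exponent $\alpha$ with multiplicity $\mu_\alpha$. Every edge and every obstacle is the support of an exponent, and so is every node $j$ with $2e_j\in\Lambda$. Suppose that $2e_j\notin\Lambda$ and that $ij$ is an edge. Then at least two exponents have support $\{i,j\}$: a single one would be a vertex of $\operatorname{conv}\Lambda$ of multiplicity one, and assertion 3 would give $\gamma_{ij}\ge0$. Assign the second exponent to $j$. No edge is used in this way by both its ends, because (7) forces $\gamma_i>0$. Assertion 1 now gives (8).

Call a node *heavy* if its degree is at least $k$, and *light* otherwise. If all nodes are light, then (6) follows from (7). So suppose that there are $h\ge1$ heavy nodes. Then $N\ge k+1$, and (8) implies
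$$p+s<\binom{k+1}2.\tag{9}$$

For each heavy node $v$, form a conflict graph on its set of neighbors $\Gamma(v)$ as follows. Every obstacle $R\subseteq\Gamma(v)\cup\{v\}$ has at least two elements other than $v$, since an edge is not an obstacle. Join one such pair for each $R$. Let $q$ be the largest chromatic number of these conflict graphs. A graph with chromatic number $q$ has at least $\binom q2$ edges, so $s\ge\binom q2$.

We show that $h+q\le k$. Otherwise, with $q'=\min\{q,k\}$, there are at least $k+1-q'$ heavy nodes. Counting their edges one node at a time gives
$$p\ge k+(k-1)+\dots+q'=\binom{k+1}2-\binom{q'}2,$$
which contradicts (9).

We now cover the edges of $\Gamma$ by a family of sets $J$. For each heavy $v$, color its conflict graph properly with at most $q$ colors. For each color, take the set consisting of $v$ and its light neighbors of that color. In addition, take every edge whose ends are both heavy or both light.

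A light node lies in at most $k-1$ of these sets, because its degree is at most $k-1$. A heavy node lies in at most $q+h-1\le k-1$ of them. None of the sets contains an obstacle, so assertion 2 gives
$$\sum_{ij\in\Gamma,\ i,j\in J}|\gamma_{ij}|\le\sum_{i\in J}\gamma_i.$$
Summing over the family proves (6). □

*Proof (of Theorem 2.2)* By (1), we have $\sum_l\gamma_{l,\{i\}}=A_{ii}$ and $\sum_l\gamma_{l,\{i,j\}}=2A_{ij}$. Summing (6) over $l$ therefore gives
$$2\sum_{i<j}\max\{-A_{ij},0\}\le(k-1)\sum_iA_{ii}.$$
This says that $e^TZe\ge0$ for $Z=S(A[k-1])$. Every scaling of $A$ also satisfies the hypothesis, so $d^TZd\ge0$ for all $d>0$, and by continuity for all $d\ge0$. The off-diagonal entries of $Z$ are nonpositive. Hence $x^TZx\ge|x|^TZ|x|\ge0$ for all $x\in\mathbb R^n$. □

## 4 Semidefinite blocks attain the bound

Let $\Sigma_k$ consist of those $A$ for which $x^TAx$ is a sum of squares of linear combinations of at most $k$ monomials $x^\beta$ with $\beta\in\Delta^S\cap\frac14\mathbb Z^n$. Squares with fractional exponents are used in [3, 16]. The cone $\Sigma_k$ is scaling-invariant and lies in $\mathcal C$. Using one Gram matrix for each $k$-tuple of monomials gives a lift over copies of $\mathcal S_k^+$.

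**Theorem 4.1**

1. *Let $k\ge2$, $n=2(k-1)$ and $\theta<k-1$. Then some $A\in\Sigma_k$ satisfies $A[\theta]\notin\mathcal H$.*
2. *For $n=5$, the cone $\Sigma_3$ is not contained in $\mathcal S^++\mathcal N$.*

*Proof* Let $G$ be a triangle-free graph that is regular of degree $t=k-1$, with adjacency matrix $A_G$. For $\delta>0$ put
$$A=\Bigl(1+\delta\tbinom t2\Bigr)I-A_G+\frac1{2\delta}(A_G^2-tI).$$
Writing $j\sim v$ for adjacency, expansion shows that
$$\begin{aligned}x^TAx={}&\sum_v\Bigl(x_v-\sum_{j\sim v}\sqrt{x_vx_j}\Bigr)^2+2\sum_{i<j,\ i\sim j}\bigl(x_i^{3/4}x_j^{1/4}-x_i^{1/4}x_j^{3/4}\bigr)^2\\&+\frac1\delta\sum_v\ \sum_{i<j,\ i,j\sim v}\bigl(\delta x_v-\sqrt{x_ix_j}\bigr)^2.\end{aligned}$$
Thus $A\in\Sigma_k$. Since $G$ is triangle-free,
$$S(A[\theta])=\theta\Bigl(1+\delta\tbinom t2\Bigr)I-A_G.$$
As $A_G$ has the eigenvalue $t>\theta$, this matrix is not semidefinite for small $\delta$. Taking $G=K_{t,t}$ proves part 1.

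For part 2, let $G$ be the $5$-cycle and let $\delta=1/5$. The smallest eigenvalue of $A_G$ is $-(1+\sqrt5)/2>-13/8$, so $X=\frac{13}8I+A_G$ lies in $\mathcal S^+\cap\mathcal N$. Since $\langle A,X\rangle=-1/4$, we have $A\notin\mathcal S^++\mathcal N$. □

Part 1 shows that the factor $k-1$ in Theorem 2.2 cannot be lowered. Applied with $k+1$ in place of $k$, it shows that neither inequality in Definition 2.1 can be made non-strict. By part 2, raising the dimension in Corollary 2.3 from five to six admits matrices outside $\mathcal S^++\mathcal N$.

## 5 Test cones and the maximum clique problem

Let $E=ee^T$ and $B_\lambda=\lambda(E-A_G)-E$. The clique number $\omega$ of $G$ is the least $\lambda$ with $B_\lambda\in\mathcal C$ [7]. For $\lambda\ge1$ we have $S(B_\lambda)=(\lambda-1)I-A_G$. Hence $\mathcal H$ certifies exactly the bounds $\lambda\ge1+\lambda_{\max}(A_G)$. The right-hand side is Wilf's bound on the chromatic number [20].

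**Corollary 5.1** *Let $k\ge2$, and let $\mathcal M\subseteq\mathcal C$ be scaling-invariant with a lift over $k$-small cones. If $B_\lambda\in\mathcal M$, then*
$$\lambda\ge1+\frac{\lambda_{\max}(A_G)}{k-1}.$$

*Proof* Copositivity gives $\lambda\ge1$. By Theorem 2.2, $(k-1)(\lambda-1)I-A_G\in\mathcal S^+$. □

For example, $K_{t,t}$ has clique number $2$, but no such cone certifies a bound below $1+t/(k-1)$.

A fixed partition does not remove the obstruction. For a finite simplicial partition $\mathcal P$ of $\Delta^S$, the cone $\mathcal K_{\mathcal M,\mathcal P}\subseteq\mathcal C$ of [18] consists of all $A$ with $V^TAV\in\mathcal M$ for every vertex matrix $V$ of $\mathcal P$.

**Corollary 5.2** *Let $\mathcal M\subseteq\mathcal C$ have a lift over $k$-small cones, and suppose that $A[k-1]\notin\mathcal H$. Then for every finite simplicial partition $\mathcal P$, some scaling of $A$ lies outside $\mathcal K_{\mathcal M,\mathcal P}$.*

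*Proof* Take one vector $y^V\in K\cap L$ for each $V$, and require the matrices $V^{-T}\pi(y^V)V^{-1}$ to coincide. This is a lift of $\mathcal K_{\mathcal M,\mathcal P}$ over $k$-small cones, so Theorem 2.2 applies. □

## 6 Conclusion

The cone $\mathcal H$ was introduced as a computational compromise, but it is the strongest scaling-invariant copositivity test that can be built from $2$-small cones. With $k$-small cones, the possible gain on the diagonal is exactly $k-1$, and semidefinite blocks of order $k$ approach it arbitrarily closely.

Our proof does not bound the condition number of the scaling on which a given lift fails. It also concerns fixed cones and partitions, so it gives no estimate for the running time of adaptive refinement. A bound on that condition number in terms of the number of factors remains open.
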